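# Finite Convergence of Second Order Cone Constrained Relaxations with Redundant Linear Constraints for Generic Nonconvex QCQP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Li strengthened the semidefinite relaxation of nonconvex quadratically constrained quadratic programming (QCQP) with two devices: generalized SOC-RLT (GSRT) constraints, which use a norm variable for each nonconvex constraint, and redundant linear constraints. We prove that together they close the relaxation gap in finitely many steps, provided the variables are bounded and the global minimizer is unique and satisfies the strong second order sufficient condition. Almost every feasible instance with bounded variables is of this kind. The number of rounds is polynomial in the dimensions and a condition number.

Suppose more generally that every global minimizer satisfies the second order condition. Then branch and bound with GSRT bounds and plain bisection terminates with zero tolerance. Moreover, once enough interpolation variables are added, $n$ rounds suffice for a problem in $n$ variables, and $n-1$ can be necessary.

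Neither device suffices alone. If the nonconvex constraints are only linearized, a gap remains after every round on an open set of instances. Norm variables that carry only their defining constraints never improve the SDP+RLT bound, even with Kronecker products.

## 1 Introduction

This paper is concerned with the quadratically constrained quadratic programming (QCQP) problem

$$
\begin{aligned}
{\rm (P)}\qquad \min\ \ & q_0(x)=x^TQ_0x+c_0^Tx\\
{\rm s.t.}\ \ & q_i(x)=x^TQ_ix+c_i^Tx+d_i\le 0,\quad i=1,\dots,l,\\
& a_j^Tx\le b_j,\quad j=1,\dots,m,
\end{aligned}
$$

where $x\in\Re^n$ and the symmetric matrices $Q_i$ may be indefinite. We assume throughout that (P) is feasible and that its linear constraints include the bounds $-1\le x_k\le 1$.

The semidefinite programming (SDP) relaxation of (P) is commonly tightened by multiplying two constraints and linearizing the product. Two linear constraints give the reformulation-linearization technique (RLT) [19]. A linear constraint and a second order cone (SOC) constraint give the SOC-RLT constraints, which are exact for trust region problems with one linear constraint [21] or with non-intersecting ones [7]. Two SOC constraints give the Kronecker (KSOC) constraints [1] and their strengthening in [5].

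Jiang and Li [11] brought nonconvex constraints into this scheme. They split such a constraint into two SOC constraints linked by a norm variable, and called the resulting inequalities GSRT constraints. They also appended a redundant linear constraint before forming the products, and in two small examples the combination reached the optimal value. They asked how redundant constraints should be chosen, and suggested using their relaxations in branch and bound. Behind both questions lies a more basic one: can these techniques close the gap, or only reduce it?

For 0–1 linear programs, Lovász and Schrijver [16] showed that $n$ rounds of deriving linear inequalities and multiplying them by bound constraints give the convex hull. Kojima and Tunçel [14] extended this procedure to continuous QCQP and proved that it converges in the limit. Kojima and Takeda [13] bounded the number of rounds needed for a given accuracy, and finiteness was studied in [15]. In general the procedure is not finite.

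Spatial branch and bound also converges only in the limit in general, and boxes may accumulate around a minimizer [12]. Finite termination has been obtained through additional mechanisms, such as branching on the KKT conditions of linearly constrained problems [6] or exclusion regions [18].

The closest finite convergence result concerns Lasserre's hierarchy, whose matrices grow with the order. Nie [17] proved that it is finite if linear independence, strict complementarity and second order sufficiency hold at every minimizer. The preprint [22] gives quantitative bounds on the order under these conditions.

We show that GSRT constraints turn the asymptotic convergence of RLT-like methods into finite convergence. At a nondegenerate minimizer, the Lagrangian may have negative curvature in directions normal to the active constraints. An SDP relaxation can exploit these directions on an arbitrarily small region, since it enforces a nonconvex constraint only on average. The norm variable writes the tangent function of that constraint as a difference of two nonnegative affine functions, both vanishing at the minimizer. Their products with linear constraints control the normal directions, as the penalty term of an augmented Lagrangian does.

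Our main contributions are the following.

- If the global minimizer is unique and satisfies the strong second order sufficient condition, an explicit sequence of GSRT relaxations becomes exact after $\kappa^{O(1)}$ rounds (Theorem 3.3). Here $\kappa$ bounds the dimensions, the data and the conditioning. The hypothesis is generic. It requires neither linear independence nor strict complementarity, so equations and binary variables are allowed. To our knowledge, this is the first generic finite convergence theorem for a procedure of Lovász–Schrijver type on continuous QCQP.
- If every global minimizer satisfies the same condition, branch and bound with GSRT bounds is finite (Corollary 4.2). With interpolation variables on a fine enough grid, $n$ rounds suffice, and this is optimal up to one round (Theorems 4.3 and 4.4).
- Both the norm variables and the redundant constraints are needed (Theorems 5.1 and 5.2).

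These are convergence theorems, not polynomial time algorithms. The size of the relaxation is exponential in the number of rounds.

Section 2 defines the relaxations and the regularity condition. Section 3 proves finite convergence. Section 4 treats branch and bound and the bound of $n$ rounds. Section 5 examines each device alone, and Section 6 concludes.

**Notation.** We write $v^*$ for the optimal value of (P), $\Pi$ for the polytope defined by its linear constraints, and $\nu(x)=\max\{0,q_1(x),\dots,q_l(x)\}$. All constraints of (P) are listed as $g_j\le0$, where $g_i=q_i$ for $i\le l$, $g_{l+j}=a_j^Tx-b_j$ and $Q_{l+j}=0$. The norm $\|\cdot\|$ is Euclidean, and $e_k$ is the $k$th unit vector. The exponent in $\kappa^{O(1)}$ is an absolute constant.

## 2 Successive GSRT relaxations

In this section we recall the GSRT relaxation, define its iteration, and describe the problems to which our results apply.

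### 2.1 Preliminary

Following [11], write $Q_i=L_i^TL_i-M_i^TM_i$ by the spectral decomposition and set

$$
\xi_i(x)=\begin{pmatrix}L_ix\\ \frac12(c_i^Tx+d_i+1)\end{pmatrix},\qquad
\zeta_i(x)=\begin{pmatrix}M_ix\\ \frac12(c_i^Tx+d_i-1)\end{pmatrix},\qquad i=1,\dots,l.
$$

Then $q_i=\|\xi_i\|^2-\|\zeta_i\|^2$. Let $U$ be one plus the sum of the absolute values of all coefficients of $q_0,\zeta_1,\dots,\zeta_l$. In the variables $w=(x,\tau,z)$, problem (P) is equivalent to

$$
\begin{aligned}
{\rm (RP)}\qquad\min\ \ &\tau\\
{\rm s.t.}\ \ &q_0(x)\le\tau,\quad x\in\Pi,\quad -U\le\tau\le U,\\
&q_i(x)\le0,\quad \|\xi_i\|\le z_i,\quad \|\zeta_i\|= z_i,\quad 0\le z_i\le U,\qquad i=1,\dots,l.
\end{aligned}
$$

A *slack* is the affine function $p$ of a linear constraint $p\ge0$ of (RP). A *bound slack* is the slack of one of the stated bounds on $x_k$, $\tau$ or $z_i$. Every affine function that is nonnegative on the box defined by these bounds is a nonnegative combination of bound slacks.

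A lifted point $(\bar w,W)$ assigns to each polynomial $f$ of degree at most two its linearization $[f]$, obtained by replacing $w$ with $\bar w$ and $ww^T$ with $W$. We identify the point with the linear map $[\cdot]$, and apply this map to vectors entrywise. An affine function $p$ is *admissible* for $[\cdot]$ if, for all $i$ and $j$,

$$
[p]\ge0,\qquad [p\,(b_j-a_j^Tx)]\ge0,\qquad \|[p\,\xi_i]\|\le[p\,z_i],\qquad \|[p\,\zeta_i]\|\le[p\,z_i]. \tag{1}
$$

These are the RLT and GSRT constraints generated by $p\ge0$. The admissible functions form a convex cone.

Let $\mathcal R_0$ be the set of lifted points satisfying

$$
[f^2]\ge0\quad\text{for every affine } f, \tag{2}
$$

$$
[q_0]\le[\tau],\qquad [q_i]\le0,\qquad [z_i^2]=[\|\zeta_i\|^2],\qquad i=1,\dots,l, \tag{3}
$$

$$
[pp']\ge0\ \text{ for all slacks } p,p',\qquad 1\text{ and all slacks are admissible.} \tag{4}
$$

Condition (2) says that $W\succeq\bar w\bar w^T$. The set $\mathcal R_0$ is convex, and the products of opposite bound slacks make it compact.

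Apart from $\tau$ and the bounds on $z$, this is the GSRT-A relaxation of [11]. For a convex constraint, [11] uses SOC-RLT constraints instead. This amounts to substituting $z_i=\frac12(1-c_i^Tx-d_i)$, which can only tighten the relaxation.

### 2.2 Rounds of redundant linear constraints

Given $\mathcal R_t$, let

$$
\Omega_t=\{[w]:[\cdot]\in\mathcal R_t\},\qquad v_t=\min\{\tau:w\in\Omega_t\}.
$$

The linear inequalities valid on $\Omega_t$ are the redundant constraints available after $t$ rounds. We multiply all of them by the bound slacks. We also single out the *tilted bounds*

$$
\pm x_k-s\tau\le\alpha^{\pm}_{k,s}:=\max_{w\in\Omega_t}(\pm x_k-s\tau),\qquad k=1,\dots,n,\quad s=0,1,\dots,t,
$$

and form their RLT and GSRT products. Thus $\mathcal R_{t+1}$ consists of the points of $\mathcal R_0$ such that

$$
[pf]\ge0\quad\text{for every bound slack $p$ and every affine $f$ with $f\ge0$ on }\Omega_t, \tag{5}
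$$

$$
\alpha^\pm_{k,s}+s\tau\mp x_k\ \text{ is admissible for } k=1,\dots,n,\ s=0,\dots,t. \tag{6}
$$

By induction, each $\mathcal R_t$ is compact and convex and contains $(w,ww^T)$ for every feasible $w$. Adding (5) for two opposite bounds gives $\Omega_{t+1}\subseteq\Omega_t$. Hence $v_0\le v_1\le\dots\le v^*$.

By separation, (5) is equivalent to

$$
[p\,w]\in[p]\,\Omega_t\quad\text{for every bound slack }p. \tag{7}
$$

As in [16], each condition (7) is expressed by one homogenized copy of $\mathcal R_t$. So $v_t$ is the value of a finite conic program with $O((2n+2l+2)^t)$ semidefinite blocks of order $n+l+2$. Our upper bounds on the number of rounds remain true if further valid products are added.

### 2.3 Regular problems

A global minimizer $x^*$ satisfies the *strong second order sufficient condition* (SSOSC) if there are a set $A$ of constraints active at $x^*$ and multipliers $\lambda_j>0$, $j\in A$, such that

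$$
\nabla q_0(x^*)+\sum_{j\in A}\lambda_j\nabla g_j(x^*)=0
$$

and $H=Q_0+\sum_{j\in A}\lambda_jQ_j$ is positive definite on $\{h:\nabla g_j(x^*)^Th=0,\ j\in A\}$.

From now on we write $h=x-x^*$ and $\gamma_j=\nabla g_j(x^*)^Th$. Since all functions are quadratic, we have the identities

$$
g_j=\gamma_j+h^TQ_jh\quad(j\in A),\qquad q_0-v^*=-\sum_{j\in A}\lambda_jg_j+h^THh. \tag{8}
$$

Let $\kappa\ge2$. We call (P) *$\kappa$-regular* if it has a unique global minimizer $x^*$, this point satisfies SSOSC with $1/\kappa\le\lambda_j\le\kappa$, the numbers $n,l,m$ and the absolute values of all data are at most $\kappa$, and

$$
h^THh+\kappa\sum_{j\in A}\gamma_j^2\ge\|h\|^2/\kappa\qquad\text{for all }h, \tag{9}
$$

$$
q_0(x)+\kappa\nu(x)\ge v^*+\|h\|^2/\kappa\qquad\text{for all }x\in\Pi. \tag{10}
$$

**Lemma 2.1.** *A global minimizer satisfying SSOSC is isolated among the global minimizers. If it is the only one, then (P) is $\kappa$-regular for some $\kappa$.*

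*Proof.* Inequality (9) holds for large $\kappa$ by the Finsler–Debreu lemma [9]. Fix such a $\kappa$ that also bounds the data and the multipliers as required. For $x\in\Pi$ we have $-g_j\ge|g_j|-2\nu$. By (8), $\gamma_j^2\le C\|h\|(|g_j|+\|h\|^2)$ for a constant $C$. Hence (8) and (9) give, for a constant $C'$,

$$
q_0-v^*+2\nu\sum_{j\in A}\lambda_j\ge\Big(\frac1\kappa-C'\|h\|\Big)\Big(\sum_{j\in A}|g_j|+\|h\|^2\Big).
$$

So $x^*$ is isolated, and after enlarging $\kappa$, (10) holds in an open neighborhood of $x^*$.

If $x^*$ is unique, the increasing open sets $\{q_0+\kappa\nu>v^*\}$ cover the compact remainder of $\Pi$. One of them therefore contains it, and enlarging $\kappa$ again gives (10). $\square$

The next lemma is a variant of the genericity theorem of Spingarn and Rockafellar [20].

**Lemma 2.2.** *Fix all data except $c_0$ and $d=(d_1,\dots,d_l)$. For almost every $(c_0,d)$ for which (P) is feasible, (P) has a unique global minimizer, and it satisfies SSOSC.*

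*Proof.* Partition the feasible set into strata according to the smallest face of $\Pi$ containing the point and the set of active quadratic constraints. By Sard's theorem, for almost every $d$ the active gradients $\nabla q_i$, restricted to that face, are linearly independent at every feasible point. Fix such a $d$. Then every stratum is a manifold, and KKT multipliers exist at every minimizer.

On a stratum of codimension $r$, the active gradients generate a cone of dimension $r$. Suppose $-\nabla q_0(x)$ lies on its relative boundary. Then $c_0=-2Q_0x-\sum\lambda_j\nabla g_j(x)$ with at most $r-1$ terms in the sum. Such $c_0$ lie in finitely many smooth images of manifolds of dimension less than $n$. So for almost every $c_0$, all active constraints at a minimizer can be given positive multipliers.

The function $c_0\mapsto v^*$ is concave, so it has a second order expansion almost everywhere by Alexandrov's theorem. At such a $c_0$, its gradient is the unique minimizer $x^*$. For small $y$ and feasible $x$,

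$$
q_0(x)+y^Tx\ge v^*+y^Tx^*-C\|y\|^2.
$$

Taking $y=-h/(2C)$ gives $q_0(x)-v^*\ge\|h\|^2/(4C)$ for feasible $x$ near $x^*$. On the stratum of $x^*$, the left side equals $h^THh$ by (8). Thus $H$ is positive definite on the tangent space of the stratum, which is SSOSC. The exceptional set of $(c_0,d)$ is semialgebraic, so Fubini's theorem finishes the proof. $\square$

## 3 Finite convergence

In this section we first derive the inequality that GSRT constraints contribute, and then use it to close the gap.

### 3.1 Two estimates

**Lemma 3.1.** *Let $x^*$ be a global minimizer satisfying SSOSC. There are an affine function $E(x,z)$ and constants $0<\mu\le1\le\rho$ with the following properties. Every point of $\mathcal R_0$ satisfies $[E]\ge0$. If in addition $\pi$ is affine and $\pi\pm h_k$ is admissible for all $k$, then*

$$
[q_0]-v^*\ge\mu\big([E]+[\|h\|^2]\big)-\rho\,[\pi E]. \tag{11}
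$$

*If (P) is $\kappa$-regular, then $1/\mu$, $\rho$ and the coefficients of $E$ are bounded by $\kappa^{O(1)}$.*

*Proof.* Take $\kappa$ such that (9) holds and $\lambda_j\ge1/\kappa$. For a quadratic constraint $j\in A$, put $\xi_j^*=\xi_j(x^*)$, $\zeta_j^*=\zeta_j(x^*)$ and $z_j^*=\|\xi_j^*\|=\|\zeta_j^*\|$, and define

$$
S_j=2(z_j^*z_j-\xi_j^{*T}\xi_j),\qquad T_j=2(z_j^*z_j-\zeta_j^{*T}\zeta_j).
$$

For a linear constraint $j\in A$, put $S_j=-g_j$ and $T_j=0$. In both cases $T_j-S_j=\gamma_j$. By (1) and the Cauchy–Schwarz inequality, $[pS_j]\ge0$ and $[pT_j]\ge0$ for every admissible $p$. Set

$$
E=\sum_{j\in A}(S_j+T_j).
$$

Taking $p=1$ gives $[E]\ge0$.

Let $G\ge1$ bound the norms $\|\nabla g_j(x^*)\|_1$. The functions $G\pi\pm\gamma_j$ are nonnegative combinations of the functions $\pi\pm h_k$, so they are admissible. The identity

$$
(G\pi-\gamma_j)T_j+(G\pi+\gamma_j)S_j=G\pi(S_j+T_j)-\gamma_j^2
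$$

therefore yields

$$
\sum_{j\in A}[\gamma_j^2]\le G\,[\pi E]. \tag{12}
$$

Next, for a quadratic constraint $j\in A$,

$$
T_j=\|\zeta_j-\zeta_j^*\|^2-(z_j-z_j^*)^2+\big(z_j^2-\|\zeta_j\|^2\big).
$$

So (2) and (3) give $[T_j]\le[\|\zeta_j-\zeta_j^*\|^2]$, where $\zeta_j-\zeta_j^*$ is linear in $h$. Also $S_j+T_j=2T_j-g_j+h^TQ_jh$ by (8). Hence there is a constant $C\ge0$ such that

$$
[E]\le\sum_{j\in A}[-g_j]+C\,[\|h\|^2]. \tag{13}
$$

Finally, $[-g_j]\ge0$ for all $j$, so (2), (8) and (9) give

$$
[q_0]-v^*\ge\frac1\kappa\Big(\sum_{j\in A}[-g_j]+[\|h\|^2]\Big)-\kappa\sum_{j\in A}[\gamma_j^2].
$$

With (12) and (13), this is (11) for $\mu=1/(\kappa(1+C))$ and $\rho=\kappa G$. The constants $C$ and $G$ and the coefficients of $E$ are bounded polynomially in the dimensions and the data. $\square$

For a point of $\mathcal R_0$, write $\bar x=[x]\in\Pi$ and $\Sigma=[xx^T]-\bar x\bar x^T\succeq0$. Then

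$$
q_i(\bar x)=[q_i]-{\rm tr}(Q_i\Sigma),\qquad i=0,\dots,l. \tag{14}
$$

If (P) is $\kappa$-regular, every $Q_i$ has spectral norm at most $\kappa^2$. So (10) and (14) give

$$
\|\bar x-x^*\|^2/\kappa\le[q_0]-v^*+2\kappa^3\,{\rm tr}\,\Sigma. \tag{15}
$$

The second estimate is an asymptotic one, in the spirit of [13, 14]. Put $\sigma=\tau-v^*$.

**Lemma 3.2.** *Let (P) be $\kappa$-regular and $\delta>0$. If $t>16\kappa^9(4+2U)/\delta^2$, then $\|h\|^2/\kappa<\sigma+\delta$ on $\Omega_t$.*

*Proof.* Let $\Phi(w)=\|h\|^2/\kappa-\sigma$ and $\Phi_t=\max_{\Omega_t}\Phi$. The sequence $\Phi_t$ is nonincreasing, and $\Phi_0\le4+2U$.

Suppose $\Phi_{t+1}\ge\delta$, and take a point of $\mathcal R_{t+1}$ whose mean $\bar w=[w]$ attains this maximum. By (15), ${\rm tr}\,\Sigma\ge\delta/(2\kappa^3)$. So $\Sigma_{kk}\ge\delta/(2\kappa^4)$ for some $k$.

Let $p_\pm=1\pm x_k$. Since $[p_+p_-]\ge0$, we have $[p_+][p_-]\ge\Sigma_{kk}>0$. By (7), the points $w_\pm=[p_\pm w]/[p_\pm]$ lie in $\Omega_t$, and $\bar w$ is their convex combination with weights $[p_\pm]/2$. Their $x_k$ coordinates differ from $\bar x_k$ by $\Sigma_{kk}/[p_\pm]\ge\Sigma_{kk}/2$. Averaging the quadratic function $\Phi$ over these two points gives

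$$
\Phi_t\ge\Phi(\bar w)+\frac{\Sigma_{kk}^2}{4\kappa}\ge\Phi_{t+1}+\frac{\delta^2}{16\kappa^9}.
$$

Thus $\Phi_t\ge\delta$ implies $\Phi_0\ge t\delta^2/(16\kappa^9)$, which proves the lemma. $\square$

### 3.2 Closing the gap

**Theorem 3.3.** *Let (P) be $\kappa$-regular. There are $t^*\le\kappa^{O(1)}$ and $\eta\ge\kappa^{-O(1)}$ such that, for all $t\ge t^*$, every point of $\mathcal R_t$ satisfies*

$$
[\tau]\ge v^*+\eta\,[\|x-x^*\|^2].
$$

*In particular $v_t=v^*$, and every optimal solution of the relaxation has $[x]=x^*$ and $[xx^T]=x^*x^{*T}$.*

*Proof.* We start from an inequality $\sigma+\theta E\ge0$ and reduce $\theta$ by a fixed amount in each round.

Take $E,\mu,\rho$ from Lemma 3.1. Let $R\ge1$ be an upper bound for $E$ on the box of (RP), with $R\le\kappa^{O(1)}$. Set

$$
r=\frac{\mu}{2\rho},\qquad s=\Big\lceil\frac\kappa r\Big\rceil,\qquad\delta=\frac r{2s},\qquad D=\rho sR,\qquad\eta=\frac{\mu}{2(1+D)}.
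$$

*Step 1.* The functions $2\pm h_k=(1\pm x_k)+(1\mp x_k^*)$ are admissible for every point of $\mathcal R_0$. Since $[\sigma]\ge[q_0]-v^*$, inequality (11) with $\pi=2$ shows that

$$
\sigma+2\rho E\ge0\quad\text{on }\Omega_0.
$$

*Step 2.* Let $t_1\le\kappa^{O(1)}$ be an integer that is at least $s$ and exceeds the threshold of Lemma 3.2. For $t\ge t_1$ we have on $\Omega_t$

$$
\pm h_k\le\frac{s\,h_k^2}{\kappa}+\frac{\kappa}{4s}<s\sigma+s\delta+\frac r4<s\sigma+r.
$$

Put $\pi=s\sigma+r$. Then $\pi\mp h_k$ equals $\alpha^\pm_{k,s}+s\tau\mp x_k$ plus a positive constant. By (6), it is admissible for every point of $\mathcal R_{t+1}$. Since $\rho r=\mu/2$, inequality (11) gives

$$
[\sigma]\ge\frac\mu2\big([E]+[\|h\|^2]\big)-\rho s\,[\sigma E]\qquad\text{on }\mathcal R_{t+1}. \tag{16}
$$

*Step 3.* Suppose that $t\ge t_1$, $\theta\ge0$ and $\sigma+\theta E\ge0$ on $\Omega_t$. The function $R-E$ is a nonnegative combination of bound slacks. So (5) gives $[(R-E)(\sigma+\theta E)]\ge0$ on $\mathcal R_{t+1}$. As $[E^2]\ge0$, it follows that

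$$
[\sigma E]\le R\,[\sigma+\theta E].
$$

Substitute this into (16) and use $[\sigma]\le[\sigma+\theta E]$. We obtain

$$
[\sigma+\theta E]\ge\eta\big([E]+[\|h\|^2]\big)\qquad\text{on }\mathcal R_{t+1}. \tag{17}
$$

In particular, $\sigma+\max\{\theta-\eta,0\}E\ge0$ on $\Omega_{t+1}$.

By Step 1 we may begin at $t=t_1$ with $\theta=2\rho$. After $\lceil2\rho/\eta\rceil$ further rounds we reach $\theta=0$. From the next round on, (17) holds with $\theta=0$, which gives the stated inequality. The last assertion follows from $[\|h\|^2]=\|\bar x-x^*\|^2+{\rm tr}\,\Sigma$. $\square$

Condition (5) uses all inequalities valid on $\Omega_t$. The next result shows that a finite list, appended to the problem as in [11], is enough.

**Corollary 3.4.** *Suppose that (P) has a unique global minimizer and that it satisfies SSOSC. Then there are finitely many inequalities $u_i^Tw\le\alpha_i$ with the following properties.*

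- *Each $\alpha_i$ is the maximum of $u_i^T[w]$ over the relaxation (2)–(4) of (RP) with the preceding inequalities appended.*
- *With all of them appended, the relaxation (2)–(4) has value $v^*$.*

*By Lemma 2.2, this applies to almost every feasible instance.*

*Proof.* Call an affine function $f$ *derivable* if $[f]\ge0$ holds on the relaxation obtained from some finite list with the first property. Lists can be concatenated, because recomputing the $\alpha_i$ only tightens them.

We claim that every $f$ that is strictly positive on $\Omega_t$ is derivable. This is clear for $t=0$. Let $f>0$ on $\Omega_{t+1}$. Suppose a point of $\mathcal R_0$ stays feasible whenever one inequality $f'\ge0$ with $f'>0$ on $\Omega_t$ is appended. By taking limits, it satisfies (5) and (6). So every point of the compact set $\mathcal R_0\cap\{[f]\le0\}$ is cut off by some such $f'$, and finitely many of them cut off the whole set. They are derivable by induction, which proves the claim.

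By Lemma 2.1, the proof of Theorem 3.3 applies. The functions $\pi\pm h_k$ of Step 2 are derivable by the claim. Step 3 uses only these and the single inequality $\sigma+\theta E\ge0$. Hence $\sigma$ is derivable. $\square$

**Remark 3.5.** The proofs use only that $\xi_i,\zeta_i$ are affine and $q_i=\|\xi_i\|^2-\|\zeta_i\|^2$. They therefore cover the GSRT-B constraints of [11], provided $\kappa$ also bounds the coefficients of that decomposition.

Uniqueness of the minimizer alone does not give finite convergence.

**Example 1.** Minimize $x_1$ over $[-1,1]^2$ subject to $\pm(x_1^2-x_2^2)\le0$ and $\pm2x_1x_2\le0$. The only feasible point is $0$, and all $L_i,M_i$ are unit row vectors. Let $w_\epsilon(x)$ be the point with $\tau=x_1$ and $z_i=(\frac14+\epsilon^2)^{1/2}$. For small $\epsilon$ and $\|x\|\le\epsilon$, it satisfies the linear constraints and $\|\xi_i\|,\|\zeta_i\|\le z_i$.

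We show by induction on $t$ that, for all small $\epsilon>0$, the set $\Omega_t$ contains $w_\epsilon(\bar x)$ whenever $\|\bar x\|\le2^{-t-1}\epsilon$. Substitute $w=w_\epsilon(x)$ and set $[x]=\bar x$, $[xx^T]=\epsilon^2I$. Then (2) and (3) hold.

Let $p$ be one of the finitely many slacks and tilted bounds used in $\mathcal R_t$. After the substitution, $p$ is either a nonnegative constant or a fixed affine function with $p(0)>0$. For tilted bounds this follows from the induction hypothesis. So $[pw]=[p]\,w_\epsilon(x')$ with $x'=\bar x+O(\epsilon^2)$, and $\|x'\|\le2^{-t}\epsilon$ for small $\epsilon$. This gives (4), (6) and (7). Therefore $v_t<0=v^*$ for every $t$.

## 4 Branch and bound, and exactness in $n$ rounds

In this section several global minimizers are allowed. For a box $B\subseteq[-1,1]^n$, let $\mathcal R(B)$ be the relaxation (2)–(4) of (RP) with the bounds of $B$ appended.

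**Theorem 4.1.** *Suppose that every global minimizer satisfies SSOSC. Then there is $\delta\in(0,1]$ with the following property. If $B$ has edges of length at most $\delta$, then every point of $\mathcal R(B)$ with $[q_0]\le v^*$ has $[x]=x^*$ and $[xx^T]=x^*x^{*T}$ for a global minimizer $x^*$. In particular $[q_0]\ge v^*$ on $\mathcal R(B)$. If (P) is $\kappa$-regular, one can take $\delta\ge\kappa^{-O(1)}$.*

*Proof.* By Lemma 2.1 and compactness, there are finitely many global minimizers. Let $r$ be the least of their ratios $\mu/(2\rho)$.

The products of opposite bounds of $B$ give $\Sigma_{kk}\le\delta^2/4$. By (14), $\nu(\bar x)\le C\delta^2$ and $q_0(\bar x)\le v^*+C\delta^2$ for a constant $C$. Since $\Pi$ is compact, $\bar x$ is within $r/2$ of a global minimizer $x^*$ when $\delta$ is small enough. In the $\kappa$-regular case, (15) shows that an inverse polynomial $\delta$ suffices.

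Take also $\delta\le r/2$. Since $\bar x\in B$, the functions $r\pm h_k$ are nonnegative on $B$, and so they are admissible. Inequality (11) with $\pi=r$ gives $0\ge[q_0]-v^*\ge\mu[\|h\|^2]$. Hence $\bar x=x^*$ and $\Sigma=0$. $\square$

This proof uses neither $\tau$ nor the bounds on $z$. It therefore applies to the GSRT relaxations of [11] as they stand.

Consider now the standard best-first method. It selects a box with the least bound and an optimal solution of its relaxation. It stops if $[x]$ is feasible and $q_0([x])$ equals the bound. Otherwise it bisects a longest edge of the box.

**Corollary 4.2.** *Suppose that every global minimizer satisfies SSOSC and that the relaxations $\mathcal R(B)$ are solved exactly. Then this method stops at a global minimizer, and its tree has depth at most $n\lceil\log_2(2/\delta)\rceil$. For a $\kappa$-regular problem the depth is $O(n\log\kappa)$.*

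*Proof.* Some current box contains a global minimizer, so the selected bound is at most $v^*$. Hence the method can stop only at a global minimizer. If the selected box has edges of length at most $\delta$, the stopping test succeeds by Theorem 4.1. Such a box is therefore never divided. $\square$

Theorem 4.1 also lets us move the dependence on $\kappa$ from the number of rounds to the number of variables. For an integer $K\ge2$, let $\beta_i=-1+2i/K$, $i=0,\dots,K$. Add to (RP) the interpolation variables $\phi_{ki}$ of Beale and Tomlin [4], with the bounds $0\le\phi_{ki}\le1$ and the constraints

$$
\sum_i\phi_{ki}=1,\qquad\sum_i\beta_i\phi_{ki}=x_k,\qquad\phi_{ki}\phi_{ki'}=0\quad(|i-i'|\ge2). \tag{18}
$$

These constraints do not restrict $x$. We include the $\phi_{ki}$ in $w$ and their bounds among the bound slacks. We treat each linear equation as two slacks, add $[\phi_{ki}\phi_{ki'}]=0$ to (3), and define the rounds as before.

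**Theorem 4.3.** *Suppose that every global minimizer satisfies SSOSC, and let $K\ge4/\delta$ with $\delta$ as in Theorem 4.1. Then, with the variables (18), $v_n=v^*$.*

*Proof.* Call an affine function $p$ *null* if $[pf]=0$ for every affine $f$. A slack with $[p]=0$ is null, because its products with two opposite bound slacks are nonnegative and sum to zero. In particular, the linear equations in (18) are null.

Say that $w$ is *localized* in coordinate $k$ if there is an index $i$ with $\phi_{ki'}=0$ whenever $|i'-i|\ge2$. For a point of $\mathcal R_{t+1}$ we have $[w]=\sum_i[\phi_{ki}w]$. By (7), $[w]$ is thus a convex combination of the points $[\phi_{ki}w]/[\phi_{ki}]\in\Omega_t$ with $[\phi_{ki}]>0$. Each of them is localized in coordinate $k$. Since the $\phi$ variables are nonnegative, each also stays localized wherever $[w]$ is.

Applying this for $k=1,\dots,n$, we write every point of $\Omega_n$ as a convex combination of points of $\Omega_0$ that are localized in all coordinates. Take one of these, with indices $i_1,\dots,i_n$, and a point of $\mathcal R_0$ above it. Let

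$$
B=\prod_k\,[\beta_{i_k-1},\beta_{i_k+1}],\qquad\text{where }\beta_{-1}=-1\text{ and }\beta_{K+1}=1.
$$

By (18), each slack of $B$ is a nonnegative combination of the $\phi_{ki}$ plus a null function. So the restriction of our point to $(x,\tau,z)$ lies in $\mathcal R(B)$. The edges of $B$ have length at most $\delta$, and Theorem 4.1 gives $[\tau]\ge v^*$. $\square$

The matching lower bound adapts an example of Cook and Dash [8].

**Theorem 4.4.** *For every $n\ge2$ there is a problem (P) with a unique global minimizer satisfying SSOSC for which $v_{n-2}<v^*$. This holds both without the variables (18) and with them for any $K$.*

*Proof.* Minimize $x_1+(1+\frac1n)\sum_{k\ge2}x_k$ over $[-1,1]^n$ subject to

$$
1-x_k^2\le0\quad(k=1,\dots,n),\qquad p_0(x):=\sum_kx_k+n-1\ge0.
$$

Put $y^0=(-1,\dots,-1)^T$ and $y^k=y^0+2e_k$. Then $p_0(y^0)=-1$ and $p_0(y^k)=1$. The feasible points are the vertices of the cube other than $y^0$, and $y^1$ is the unique minimizer. In each coordinate, the active bound and the quadratic constraint have opposite gradient directions, so SSOSC holds.

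At the vertices, all variables are affine functions of $x$. Namely, $\tau=q_0(x)$, $z_k=1$, $\phi_{k0}=(1-x_k)/2$, $\phi_{kK}=(1+x_k)/2$, and the other $\phi_{ki}$ vanish. After this substitution, every bound slack is a nonnegative combination of the functions $1\pm x_k$. Moreover, $p$ is admissible if and only if $[p(1\pm x_k)]\ge0$ for all $k$ and $[pp_0]\ge0$.

For $J\subseteq\{1,\dots,n\}$, let $[\cdot]_J$ be the average over $y^0$ and the points $y^k$, $k\in J$. We claim that $[\cdot]_J\in\mathcal R_t$ if $|J|\ge t+2$.

For $t=0$, only the products $p_0(1\pm x_k)$ need checking. The function $1+x_k$ vanishes at $y^0$, and $[p_0(1-x_k)]_J$ is a positive multiple of $|J\setminus\{k\}|-1\ge0$.

For the induction step, let $|J|\ge t+3$ and $f\ge0$ on $\Omega_t$. Then $[(1+x_k)f]_J$ is a nonnegative multiple of $f(y^k)$, and $[(1-x_k)f]_J$ is a positive multiple of $[f]_{J\setminus\{k\}}$. Both are nonnegative, which proves (5).

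For (6), it remains to check $[pp_0]_J\ge0$ for $p=\alpha^\pm_{k,s}+s\tau\mp x_k$. If $s=0$, then $p=1\mp x_k$, which was treated above. If $s\ge1$, then $p(y^i)\ge\max\{0,p(y^0)\}$ for all $i\ge1$, so $\sum_{i\in J}p(y^i)\ge p(y^0)$. The claim follows.

Take $J=\{1,\dots,n\}$ and $t=n-2$. Then

$$
[\tau]_J-q_0(y^0)=\frac{2\,(n+1-1/n)}{n+1}<2=v^*-q_0(y^0).\qquad\square
$$

## 5 Relaxations with only one of the two devices

We first keep the redundant constraints and drop the norm variables. Let $\Gamma_0$ be the set of $(x,\tau)$ such that $|\tau|\le U$ and $x$ satisfies the linear and the convex quadratic constraints. Let $\Gamma_{t+1}$ be the set of means of finitely supported probability measures on $\Gamma_t$ under which $q_0-\tau,q_1,\dots,q_l$ have nonpositive expectations.

Consider any scheme in the variables $(x,\tau)$ that starts from $\Gamma_0$. In each round it may linearize the quadratic constraints, together with any inequalities that hold on the whole previous convex set. This allows the semidefinite constraint and all RLT, SOC-RLT and KSOC products of redundant convex constraints, and it includes the procedure of [14]. The moments of a measure on that set satisfy all such inequalities. By induction, the $t$th set of the scheme contains $\Gamma_t$.

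**Theorem 5.1.** *Let $x^*$ be a global minimizer at which no linear constraint is active. Suppose that some vector $y$ satisfies $y^TQ_iy<0$ for $i=0$ and for every active $i$. Then $\inf_{\Gamma_t}\tau<v^*$ for every $t$. The same holds if $x$ is restricted to any box that contains $x^*$ in its interior.*

*Proof.* We show that $(x^*,v^*)$ is an interior point of every $\Gamma_t$. This holds for $t=0$, since no convex constraint is active.

Suppose it holds for $t$. For small $\epsilon>0$, both points $(x^*\pm\epsilon y,v^*)$ are interior to $\Gamma_t$. Under the uniform measure on them, $q_i$ has expectation $q_i(x^*)+\epsilon^2y^TQ_iy$. So $q_0-\tau,q_1,\dots,q_l$ all have strictly negative expectations when $\epsilon$ is small. Every small translate of the measure keeps these properties, which completes the induction. The argument is unchanged inside a box. $\square$

**Example 2.** Minimize $\sum_k(3x_k-x_k^2)$ over $[0,1]^n$ subject to $\frac12-x_k^2\le0$, $k=1,\dots,n$. The unique minimizer has $x_k^*=1/\sqrt2$. Its $n$ active gradients are independent and have positive multipliers, and Theorem 5.1 applies with $y=(1,\dots,1)^T$. These properties survive small changes of the data. So on an open set of instances, the successive GSRT relaxations are finite and none of the schemes above is.

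Since the coordinates of $x^*$ are irrational, bisection always leaves it in the interior of a box. Branch and bound with any of the bounds above therefore never stops on this instance, whereas it does with GSRT bounds.

We now keep norm variables and derive no linear constraints. Introduce finitely many variables $z_i=\|\zeta_i\|$, where $\zeta_i$ is now an arbitrary affine map of $x,z_1,\dots,z_{i-1}$. Call $1$, the functions $b_j-a_j^Tx$ and the vectors $(z_i,\zeta_i)$ the *cone vectors*. Each is required to lie in a half-line or a second order cone. The strongest product of two cone vectors $y,y'$ is

$$
[\psi(y,y')]\ge0\quad\text{for every bilinear form $\psi$ that is nonnegative on the product of their cones.} \tag{19}
$$

It implies their RLT, SOC-RLT and KSOC products, and the SOC-SOC-RLT products of [11].

**Theorem 5.2.** *Every feasible point of the SDP+RLT relaxation of (P) extends to the variables $z_i$ so that (2), the equations $[z_i^2]=[\|\zeta_i\|^2]$, and (19) for all pairs of cone vectors hold. Hence these variables and products leave the SDP+RLT bound unchanged.*

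*Proof.* We add one variable $z=\|\zeta\|$ at a time, in a manner suggested by the extension of cones to self-dual cones in [3]. Assume that (2) and (19) hold for the existing variables. Represent their affine functions as vectors in a Euclidean space $\mathcal H$ with $\langle f,f'\rangle=[ff']$.

Let $\mathcal K$ be the second order cone of the new vector $(z,\zeta)$. Let $\mathcal D$ be the convex cone generated by all $Ty$, where $y$ is an existing cone vector and $T$ is a linear map sending the cone of $y$ into $\mathcal K$.

The bilinear form $u_0u_0'-\bar u^T\bar u'$ is nonnegative on $\mathcal K\times\mathcal K$. Expanding it and applying (19) to each term gives $[\|\bar u\|^2]\le[u_0^2]$ for all $(u_0,\bar u)\in\mathcal D$. Put $r=[\|\zeta\|^2]^{1/2}$. By the Cauchy–Schwarz inequality,

$$
\max_{\hat z\in\mathcal H,\ \|\hat z\|\le r}\langle\hat z,u_0\rangle+[\bar u^T\zeta]=r\,[u_0^2]^{1/2}+[\bar u^T\zeta]\ge0\qquad\text{for all }(u_0,\bar u)\in\mathcal D.
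$$

The ball is compact, so the minimax theorem gives one $\hat z$ that works for all of $\mathcal D$. Add to it a component orthogonal to $\mathcal H$ to make its norm equal to $r$, and let the result represent $z$. Then (2) and the new equation hold.

Since $\mathcal K$ is self-dual, every form in (19) between $y$ and $(z,\zeta)$ can be written as $(Ty)^T(z,\zeta)$ with $T$ as above. So (19) holds for these pairs. For the new vector paired with itself, the S-lemma writes $\psi$ as a positive semidefinite form plus a multiple of $z^2-\|\zeta\|^2$. Its linearization is therefore nonnegative. $\square$

**Remark 5.3.** The SDP+RLT relaxation already has a gap for some box constrained problems with $n=3$ [2]. The gap survives small changes of $c_0$, so by Lemmas 2.1 and 2.2 it occurs for regular problems. On these, Theorem 3.3 closes the gap, while no number of norm variables with the products (19) reduces it.

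## 6 Concluding remark

We have shown that GSRT constraints and redundant linear constraints together solve almost every QCQP with bounded variables exactly, in a number of rounds polynomial in the dimensions and the condition number. The proof also gives an answer to the question in [11] of which redundant constraints to use. All of them are multiplied by the variable bounds, but only the tilted bounds $\pm x_k-s\tau\le\alpha$ need to be multiplied by the SOC constraints. Inequalities of a similar form arise in optimization-based bound tightening [10].

We have not optimized the exponent in Theorem 3.3, and we report no numerical tests. Example 1 shows that some nondegeneracy is needed. We do not know whether uniqueness of the minimizer can be dropped from Theorem 3.3 without interpolation variables.
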